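\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\MI}{\mathit{MI}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ulambda}{\underline{\lambda}}
\newcommand{\olambda}{\overline{\lambda}}

\title{A Short Proof That Marginal Influence Sort Is Greedy\\
on Separable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Topic-aware influence maximization asks for $k$ users of a social network from whom an
item, given as a mixture of topics, spreads as widely as possible. The Marginal Influence
Sort algorithm of Chen, Lin and Yang answers such a query by sorting scores that were
computed in advance for single topics. Their main theorem says that, when different topics
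occupy disjoint parts of the network, sorting reproduces the greedy algorithm for the
mixture. In this paper, we derive the theorem from two inequalities: each score bounds
every marginal influence available at its step, and the scores add up to at most the
influence spread. The proof is self-contained, uses no induction, and allows arbitrary
ties. We also show by example that an assumption which the original paper makes just before
the theorem cannot be deleted.
\end{abstract}

\section{Introduction}

An idea adopted by a few members of a social network may pass from friend to friend and
reach many others. \emph{Influence maximization} \cite{KKT03} asks which $k$ members, called
\emph{seeds}, should adopt it first. The standard method is the greedy algorithm, which
keeps adding the node that raises the expected reach the most. In the topic-aware model of
Barbieri et al.\ \cite{BBM13}, the strength of each edge depends on the topics of the item
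being spread, so every new item calls for a new and costly greedy run.

Chen, Lin and Yang \cite{CLY14} move this cost to a preprocessing stage. Their main
algorithm, \emph{Marginal Influence Sort} (MIS), runs greedy on each topic alone and records
the gain of every seed as its score. When an item arrives, it returns the $k$ nodes with the
highest scores. They justify this rule by a theorem \cite[Theorem~4.2]{CLY14}: if the
network is fully separated by topics, then the output is a possible output of greedy for the
mixed item.

Their argument is given as a sketch. It first asserts that stored scores agree with current
marginal influences. It then proceeds by induction, and excludes nodes outside the stored
lists by contradiction. To fill in the first assertion along these lines, one shows that
scores never increase along a list, that the selected nodes always form a prefix of every
list, and that tied nodes can be reordered when the sort does not respect these prefixes.

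In this paper, we give a proof that needs none of these steps. We show that the $\ell$-th
largest score is an upper bound on every marginal influence at step $\ell$, and that the $k$
largest scores add up to at most the spread of the output. The spread is the sum of the $k$
gains actually obtained, so every one of the upper bounds is attained. The agreement between
scores and gains thus comes out at the end, and does not have to be maintained along the
way.

Our contributions are: (a) this short proof, which starts from the live-edge description of
the model and covers every way of breaking ties (Section~\ref{sec:mis}); and (b) a
clarification of the hypotheses (Section~\ref{sec:assumption}). In the sentence before their
theorem, Chen et al.\ assume that the seeds of each topic lie in the subgraph of that topic.
We use a weaker form of this assumption, and show that the statement is false if the
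assumption is simply omitted. For completeness, Section~\ref{sec:bts} proves the other
theorem of \cite{CLY14}, on their baseline algorithm. We claim no new idea there.

\section{Preliminaries}

In this section, we fix the model and the notation, mostly following \cite{CLY14}.

\subsection{Independent cascade model}

Let $G=(V,E)$ be a finite directed graph with influence probabilities $q:E\to[0,1]$. We use
the standard live-edge description of the independent cascade model \cite{KKT03}. Draw
independent uniform numbers $x_e\in(0,1]$, one for each edge, and call $e$ \emph{live under
$q$} if $x_e\le q(e)$. The same numbers serve for all $q$. Let $R_q(S)$ be the set of nodes
reachable from $S\subseteq V$ along live edges, including $S$ itself, and write $R_q(u)$ for
$R_q(\{u\})$. The \emph{influence spread} of $S$ is $\sigma(S,q)=\E|R_q(S)|$. The
\emph{marginal influence} of a node $u$ is
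\begin{equation}\label{eq:mi}
\MI(u\mid S,q)=\sigma(S\cup\{u\},q)-\sigma(S,q)=\E\,|R_q(u)\setminus R_q(S)|.
\end{equation}
The last expression can only decrease when $S$ grows.

\subsection{Influence maximization}

Fix a budget $k$ with $1\le k\le|V|$. The goal is to maximize $\sigma(S,q)$ subject to
$|S|\le k$. Distinct nodes $v_1,\dots,v_k$ form a \emph{greedy sequence for $q$} if each
$v_\ell$ maximizes $\MI(u\mid\{v_1,\dots,v_{\ell-1}\},q)$ over
$u\in V\setminus\{v_1,\dots,v_{\ell-1}\}$. These sequences are the possible runs of the
greedy algorithm. As in the theorems of \cite{CLY14}, marginal influences are taken to be
exact.

\subsection{Topic-aware model and topic separation}

Each topic $i\in[d]=\{1,\dots,d\}$ has its own probabilities $p_i:E\to[0,1]$. An \emph{item}
is a vector $I=(\lambda_1,\dots,\lambda_d)$ of nonnegative numbers with sum $1$, and it
spreads with probabilities $p=\sum_i\lambda_ip_i$. We write $D=\{i:\lambda_i>0\}$. Let $V_i$
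be the set of endpoints of the edges on which $p_i$ is positive. The network is \emph{fully
separable} if $V_1,\dots,V_d$ are pairwise disjoint.

\section{Preprocessing Based Algorithms}

Both algorithms of \cite{CLY14} fix a finite set $\Lambda\subseteq[0,1]$ of
\emph{landmarks} that contains $0$ and $1$. For each topic $i$ and each $\lambda\in\Lambda$,
they store one greedy sequence $S^g(k,\lambda p_i)$ for $\lambda p_i$, which we also regard
as a set. For $\lambda\in[0,1]$, let $\ulambda$ be the largest landmark at most $\lambda$,
and let $\olambda$ be the smallest landmark at least $\lambda$.

\subsection{Marginal Influence Sort (MIS) algorithm}\label{sec:mis}

Given an item $I$, MIS does the following.
\begin{enumerate}
\item It fetches the list $L_i=S^g(k,\ulambda_ip_i)$ for each $i$ with $\ulambda_i>0$.
\item It gives each listed node $v$ a \emph{score} $f(v)$. This is the marginal influence
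that $v$ had when it was added to its list, summed over the lists that contain $v$.
\item It sorts the listed nodes by nonincreasing score, breaking ties arbitrarily, and
returns the first $k$ nodes $v_1,\dots,v_k$.
\end{enumerate}

Call a node of $L_i$ \emph{misplaced} if it lies in $V_j$ for some $j\in D\setminus\{i\}$.
For fully separable networks Chen et al.\ assume $L_i\subseteq V_i$, so that no node is
misplaced. We only need this for the nodes that are returned.

\begin{theorem}[{\cite[Theorem~4.2]{CLY14}}]\label{thm:mis}
Let the network be fully separable, let every $\lambda_i$ be a landmark, and let the lists
$L_i$, $i\in D$, be pairwise disjoint. Assume that no returned node is misplaced. Then the
output $v_1,\dots,v_k$ of MIS is a greedy sequence for $p=\sum_i\lambda_ip_i$.
\end{theorem}

\begin{proof}
Write $S_\ell=\{v_1,\dots,v_\ell\}$. For $v\in L_i$, let $P_v$ be the set of nodes before
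$v$ in $L_i$, so that $f(v)=\MI(v\mid P_v,\lambda_ip_i)$. By hypothesis the sets
$V_i\cup(L_i\cap S_k)$, $i\in D$, are disjoint. Extend them in any way to a partition
$(U_i)_{i\in D}$ of $V$. Under $p$ and under $\lambda_ip_i$, the same edges are live inside
$U_i$, and no live edge enters or leaves $U_i$. Hence, by \eqref{eq:mi},
\begin{equation}\label{eq:local}
\MI(u\mid S,p)=\MI(u\mid S,\lambda_ip_i)\qquad\text{for all }u\in U_i,\ S\subseteq V.
\end{equation}

\emph{Each score bounds every gain at its step.} Let $\ell\le k$ and
$u\in U_i\setminus S_{\ell-1}$. Since $|L_i|=k$, the list $L_i$ has a first node $w$ outside
$S_{\ell-1}$. Then
\begin{equation}\label{eq:upper}
\MI(u\mid S_{\ell-1},p)\le\MI(u\mid P_w,p)=\MI(u\mid P_w,\lambda_ip_i)\le f(w)\le f(v_\ell).
\end{equation}
The three inequalities hold because $P_w\subseteq S_{\ell-1}$, because $L_i$ is a greedy
sequence, and because $v_\ell$ has the highest score outside $S_{\ell-1}$.

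\emph{The scores add up to at most the spread.} For $v\in S_k$, the set
$T_v=R_p(v)\setminus R_p(P_v)$ lies in $R_p(S_k)$ and has expected size $f(v)$, by
\eqref{eq:mi} and \eqref{eq:local}. These sets are disjoint: those from different lists lie
in different parts $U_i$, and within a list $T_v$ omits everything that earlier nodes reach.
Thus
\begin{equation}\label{eq:lower}
\sum_{\ell=1}^kf(v_\ell)\le\sigma(S_k,p)=\sum_{\ell=1}^k\MI(v_\ell\mid S_{\ell-1},p).
\end{equation}

By \eqref{eq:upper} with $u=v_\ell$, no term on the right of \eqref{eq:lower} exceeds the
matching term on the left. So $\MI(v_\ell\mid S_{\ell-1},p)=f(v_\ell)$ for every $\ell$, and
by \eqref{eq:upper} no other node gains more.
\end{proof}

We remark that the proof also applies to the linear threshold model. There each node keeps
at most one incoming live edge, chosen with probability equal to its weight \cite{KKT03}. If
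this choice is made with one uniform number per node, shared by all weight functions, then
every line above remains valid.

The proof also tolerates estimation error, since it never compares the sorted order with the
order of a list. Suppose that preprocessing selects and scores nodes using estimates within
$\delta$ of the true marginal influences, and keep the other hypotheses. Then
\eqref{eq:upper} holds with an extra $\delta$ on the right, and the inequality in
\eqref{eq:lower} holds with an extra $k\delta$. Together they give
\[
\sum_{\ell=1}^k\Bigl(\max_{u}\MI(u\mid S_{\ell-1},p)-\MI(v_\ell\mid S_{\ell-1},p)\Bigr)
\le2k\delta .
\]

\subsection{The assumption on the sources of seeds}\label{sec:assumption}

This subsection is not needed for the proof above. The displayed statement of
\cite[Theorem~4.2]{CLY14} does not repeat the assumption $L_i\subseteq V_i$ made just before
it, and keeps only the consequence that the lists are disjoint. Disjointness of the stored
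lists is not enough by itself.

\begin{example}\label{ex:misplaced}
Take seven nodes $a,a_1,a_2,a_3,b,b_1,b_2$ and two topics, whose only positive probabilities
are
\[
p_1(a,a_1)=p_1(a,a_2)=1,\qquad p_1(a,a_3)=\tfrac12,\qquad p_2(b,b_1)=p_2(b,b_2)=1.
\]
This network is fully separable. Let $k=3$, $\Lambda=\{0,\frac12,1\}$ and
$I=(\frac12,\frac12)$. The list $L_1=(a,b_1,b_2)$ is greedy for $p_1/2$, with scores
$\frac94,1,1$. The list $L_2=(b,a_1,a_2)$ is greedy for $p_2/2$, with scores $2,1,1$. The
two lists are disjoint. However the sort breaks ties, MIS returns $a$, $b$ and one of
$a_1,a_2,b_1,b_2$, with spread $\frac94+2+\frac12$. The only greedy sequence for $p$ is
$(a,b,a_3)$, with spread $\frac94+2+\frac34$.
\end{example}

In this example the lists are disjoint only because of how preprocessing broke its ties. The
next proposition shows that every counterexample is of this kind.

\begin{proposition}\label{prop:ties}
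Let the network be fully separable, let every $\lambda_i$ be a landmark, and let the lists
be pairwise disjoint. If $v\in L_i$ is misplaced, then $f(v)=1$, and some other greedy
sequence for $\lambda_ip_i$ meets a list $L_j$ with $j\ne i$.
\end{proposition}

\begin{proof}
Let $v\in V_j$ with $j\in D\setminus\{i\}$. Under $\lambda_ip_i$, every unselected node of
$V_j$ has marginal influence exactly $1$, so $f(v)=1$. Since $\lambda_jp_j$ is positive on
some edge, the first node $z$ of $L_j$ has spread above $1$ under $\lambda_jp_j$, and so
$z\in V_j$. By disjointness $z\notin L_i$. Hence $z$ was tied with $v$ when $v$ was added to
$L_i$, and could have been chosen instead.
\end{proof}

Consequently, Theorem~\ref{thm:mis} gives the displayed statement of \cite{CLY14}, with no
assumption on misplaced nodes, whenever the lists are disjoint for all ways of breaking
ties. In particular, it does so whenever the greedy seed sets are uniquely determined. It
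also does so whenever no returned node has score exactly~$1$.

\subsection{Best Topic Selection (BTS) algorithm}\label{sec:bts}

For $\lambda\in\Lambda$, let $g_i(\lambda)=\sigma(S^g(k,\lambda p_i),\lambda p_i)$. The
baseline algorithm BTS picks a topic $t\in D$ that maximizes $g_t(\ulambda_t)$, and returns
$B=S^g(k,\ulambda_tp_t)$. Put
$\mu_{\max}=\max_{i\in[d],\,\lambda\in[0,1]}g_i(\olambda)/g_i(\ulambda)$. The spread is
\emph{$c$-sub-additive} if $\sigma(S,p)\le c\sum_{i\in D}\sigma(S,\lambda_ip_i)$ for every
item and every $S$ with $|S|\le k$. The proof below is that of \cite{CLY14} in condensed
form, with the greedy bound of Nemhauser et al.\ \cite{NWF78} written out.

\begin{theorem}[{\cite[Theorem~4.1]{CLY14}}]
If the spread is $c$-sub-additive, then for every item and every $S$ with $|S|\le k$,
\[
\sigma(B,p)\ge\frac{1-e^{-1}}{c\,|D|\,\mu_{\max}}\,\sigma(S,p).
\]
\end{theorem}

\begin{proof}
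Let $A_j$ consist of the first $j$ nodes of a greedy sequence for some $q$. For $j<k$,
\eqref{eq:mi} and the union bound give
\[
\sigma(S,q)-\sigma(A_j,q)\le\sum_{u\in S}\MI(u\mid A_j,q)
\le k\bigl(\sigma(A_{j+1},q)-\sigma(A_j,q)\bigr).
\]
So the left side at $j+1$ is at most $1-1/k$ times its value at $j$, and therefore
$\sigma(A_k,q)\ge(1-e^{-1})\sigma(S,q)$. Also, raising $q$ only adds live edges, so $\sigma$
is nondecreasing in $q$. Since $\lambda_i\le\olambda_i$ and $\ulambda_tp_t\le p$, we obtain
\begin{align*}
(1-e^{-1})\,\sigma(S,p)
&\le c\sum_{i\in D}(1-e^{-1})\,\sigma(S,\olambda_ip_i)
\le c\sum_{i\in D}g_i(\olambda_i)\\
&\le c\,|D|\,\mu_{\max}\,g_t(\ulambda_t)
\le c\,|D|\,\mu_{\max}\,\sigma(B,p).\qedhere
\end{align*}
\end{proof}

\section{Related Work}

Kempe et al.\ \cite{KKT03} pose influence maximization as a discrete optimization problem
and give the live-edge descriptions that we use. Barbieri et al.\ \cite{BBM13} add topics to
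the diffusion models. Aslay et al.\ \cite{ABBB14} and S.~Chen et al.\ \cite{CFL15} answer
topic-aware queries by other means, namely indexing of precomputed queries and pruning by
upper bounds. Wang et al.\ \cite{WCSX10} and Umrawal et al.\ \cite{UQA23} combine greedy
choices made within communities, which is close in spirit to MIS on a separable network.

The closest work is \cite{CLY14}, to which both algorithms and both theorems are due. Our
theorem numbers and comparisons refer to its arXiv version, and we have not checked them
against the later conference and journal versions. We know of no proof of
Theorem~\ref{thm:mis} by other authors. Identity \eqref{eq:local}, which we prove directly,
is essentially Lemma~4.1 of \cite{CLY14}, and the shared uniform numbers appear in their
Lemma~2.1.

Each of our two inequalities has a classical source. Inequality \eqref{eq:upper} uses an old
marginal gain to bound a current one, which is the principle of lazy evaluation
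\cite{Min78,LKG07}. Inequality \eqref{eq:lower} is a coverage version of the fact, due to
Edmonds \cite{Edm70} and in game-theoretic form to Shapley \cite{Sha71}, that the marginal
gains of a submodular function along any order add up, over any subset, to at most the value
of that subset. What we add is the observation that the two bounds meet for MIS, so that
they replace both the induction and the analysis of ties.

\section{Future Work}

Real networks are at best nearly separable. Our proof uses separability in two places, in
identity \eqref{eq:local} and in the disjointness of the sets $T_v$ from different lists.
Bounding these two errors by measurable properties of a network would give a quantitative
form of Theorem~\ref{thm:mis}. It might also help to explain why MIS performs well on
overlapping topics in the experiments of \cite{CLY14}.

\end{document}
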